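# Exponential hardness without energy barriers in classical and quantum algorithms for XORSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the hardness of XORSAT can be due to entropy alone. We construct satisfiable instances on $N$ variables, with clause sizes and degrees bounded by a large constant, that have no energy barrier: from any configuration, correcting the wrong variables in a fixed order never raises the energy. Nevertheless, from a random start, Simulated Annealing with any monotone cooling schedule, quasi-greedy search and WalkSAT all need time $e^{\Omega(N)}$. So does transverse-field quantum annealing with any monotone schedule. Conversely, Metropolis dynamics at a suitable temperature solves any satisfiable instance of bounded degree and clause size in subexponential time if both its energy barrier and its number of redundant clauses are subextensive.

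## I. Introduction

A local search can be slow because it must climb over an energy barrier, or because the paths that avoid climbing are too hard to find. Bellitti, Ricci-Tersenghi and Scardicchio [1] argued that the second, entropic, obstacle dominates in random 3-regular 3-XORSAT, for classical algorithms and quantum annealing alike. Their main evidence is a quasi-greedy algorithm that rarely climbs and yet competes with the best heuristics (see also [2]). That model also has extensive energy barriers [3], so it does not separate the two effects.

Outside XORSAT, some separations are known. Simulated Annealing can be exponentially slow on matchings [4] and on independent sets in trees [5]. Adiabatic optimization can have an exponentially small gap for a single-basin potential on a specially chosen graph [6].

For parity checks, the general results point the other way. Temme [7] bounded the relaxation time of stabilizer Hamiltonians in terms of a generalized energy barrier, and Ref. [8] extended this to exclude entropic protection in Abelian quantum doubles. The entropic memory of Ref. [9] uses an alphabet, and an energy per check, that grow with the system size. The entropy barriers studied in Ref. [10] surround valleys that also have energy barriers.

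There is a further difficulty. A satisfiable XORSAT instance is a ferromagnet up to a change of variables. By the Griffiths inequalities, no equilibrium correlation points away from the solution at any temperature, so one cannot simply add a misleading field.

We show that the picture of Ref. [1] can nonetheless hold in its most extreme form. There are sparse XORSAT instances whose energy barrier is exactly zero and whose solution time is exponential in $N$, for both classical and quantum annealing. To our knowledge these are the first such instances. We also show that classical hardness of this kind requires extensively many redundant clauses.

Our instances are designed rather than random, they contain repeated clauses, and their constants are very large. The annealing schedules must be monotone, and we make no claim about Parallel Tempering.

## II. Model definition and its energy landscape

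### A. Setting and results

After a change of variables, a satisfiable instance on spins $s_i=\pm1$ has energy

$$\mathcal H=\frac12\sum_A J_A\Big(1-\prod_{i\in A}s_i\Big),$$

where the integer $J_A\ge0$ is the multiplicity of clause $A$. The instance is *$k$-bounded* if each clause has at most $k$ spins and each spin lies in at most $k$ clauses, counted with multiplicity.

Its *barrier* $B$ is the least number such that every configuration has a single-flip path to a solution along which the energy exceeds its initial value by at most $B$. Its *redundancy* $R$ is the number of distinct clauses minus their rank over $\mathbb F_2$.

We consider four algorithms from Ref. [1]. The classical ones start from a uniformly random configuration.

- **Simulated Annealing (SA).** Pick a uniform spin and flip it with probability $\min(1,e^{-\beta\Delta\mathcal H})$. Here $\beta\in[0,\infty]$ is nondecreasing in time. It may be constant, and it may depend on the instance and on the past.
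- **Quasi-greedy search, QG($w$),** with $w\in[0,1]$. Flip a spin that lies in a violated clause, chosen with weight $w$ if the flip raises the energy and weight 1 otherwise. At degree three this is the rule $(0,w,1,1)$ of Ref. [1].
- **WalkSAT.** Flip a uniform spin of a uniform violated clause, counting multiplicities.
- **Quantum annealing (QA).** Start in the ground state of $\sum_i\sigma_i^x$ and evolve under $a(t)\mathcal H+(1-a(t))\sum_i\sigma_i^x$, with $a(t)\in[0,1]$ nondecreasing. Then measure the spins.

**Theorem 1.** *There are constants $k,c>0$ and $k$-bounded instances with arbitrarily large $N$, each with a unique solution, such that:*

1. *From any configuration, correcting the wrong spins in one fixed order never raises the energy. In particular $B=0$.*
2. *SA, QG($w$) and WalkSAT visit the solution within $T$ steps with probability at most $(1+T)e^{-cN}$, uniformly in the schedule and in $w$.*
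3. *QA of duration $T$ returns the solution with probability at most $(1+T)e^{-cN}$, uniformly in the schedule.*

The bounds are linear in $T$, so restarts do not help. The order of the exponent is optimal, since random guessing succeeds with probability $2^{-N}$.

**Theorem 2.** *For a satisfiable $k$-bounded instance let $b=B+R+1$. Metropolis dynamics at $\beta=\log(2+N/b)$ reaches a solution from any start in mean time at most $(2+N/b)^{Cb}$, where $C$ depends only on $k$.*

Theorem 2 is proved in Appendix B by the canonical-path method, which Ref. [7] applies in a similar way. The rest of the paper proves Theorem 1.

### B. The instances

Call a simple $D$-regular graph a *$D$-expander* if its nontrivial adjacency eigenvalues have modulus at most $2\sqrt D$. For each even $D\ge4$, these exist on every sufficiently large number of vertices [11].

Let $X$ be a vertex set of density $x$, and let $x_v$ be the fraction of neighbors of $v$ that lie in $X$. The eigenvalue bound gives

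$$\sum_v(x_v-x)^2\le\frac{4|X|}{D},\qquad\text{hence}\qquad \#\{v:x_v\ge\alpha\}\le\frac{16|X|}{\alpha^2D}\quad\text{if }x\le\frac\alpha2.\tag{1}$$

**Constants.** Put $d=3000$ and $\gamma=1/(800d)$. Let $m_0$ be a power of two such that $d$-expanders exist in all sizes at least $m_0$. Fix $\delta$, a power of $1/2$, and then $p,\epsilon>0$, with

$$\delta\le\min\Big(\frac\gamma{16},\frac1{600m_0}\Big),\qquad p\le\frac\delta{30},\qquad 4p^{\gamma/2}<1,\qquad (4/p)^{2\epsilon}\le e^{\delta/2}.$$

We then choose $D,t_*,\theta,r,\ell,\Delta$ in this order, with $\theta$ small, the others large, and $D,\Delta$ even. Each requirement on one of them will involve only earlier ones. In particular we require

$$\zeta+\omega+48\theta\le\frac p{800},\qquad\text{where}\quad \zeta=\frac{512}{\gamma^2D},\quad \omega=4^Dp^{\gamma D/2}.\tag{2}$$

The size parameter $m$ is a large power of two.

**The lock.** The lock has fewer than $4m$ *sites*, of three kinds.

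- *Chain cells* are numbered $1,\dots,2m$.
- *Cone cells* are labeled by the integers in $[m_0,m)$, in layers $L_j=[2^j,2^{j+1})$. Each layer carries a $d$-expander. Outside the first layer, the *parents* of $v$ are the $d$ neighbors of $\lfloor v/2\rfloor$, so each cell has at most $2d$ children. The *tap* of $v=2^j+i\in L_j$ is the chain cell $m+(2i+1)m/2^{j+1}$. Different cone cells have different taps.
- There is one *anchor* $\hat v$ for each cell $v$ of the last layer. Take a $D$-expander on that layer. For each of its edges $\{v,v'\}$, *link* the pairs $(\hat v,\hat v')$, $(\hat v,v')$ and $(v,\hat v')$. In addition, assign every chain and cone cell to an anchor, with at most six cells per anchor.

Each site $v$ has a main spin, and $y_v\in\{0,1\}$ indicates that it is up. Each cell also has a *key* of $r$ further spins, and $K_v$ indicates that they are all up. Put $z_v=y_vK_v$ for cells and $z_v=y_v$ for anchors. A site is *active* if $z_v=1$.

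The *bonds* $e$ and their values $b_e$ are as follows.

| Bond | $b_e$ |
|---|---|
| chain cells $i-1,i$, for $1\le i\le2m$, with $z_0=1$ | $3d\,z_{i-1}z_i$ |
| cone cell and its tap | $3d\,z_vz_{v'}$ |
| cone cell and a parent | $z_vz_{v'}$ |
| cell and its assigned anchor | $16d\,y_vy_{v'}$ |
| two linked anchors | $(800d/D)\,y_vy_{v'}$ |
| anchor and a linked cell | $(200d/D)\,z_vz_{v'}$ |

Each site has a *cost* $c_v$. It is $3d$ on the chain and on the first layer, $4d$ on the other layers, and $200d$ on anchors. The number $n$ of bonds satisfies $m\le n\le(d+D+6)m$.

**Valves and trigger.** Each bond gets a *valve* spin, with up indicator $u_e$, and a key of $r$ spins, with all-up indicator $K_e$. We call the valve open if $u_e=1$.

Finally, place $n$ *trigger* spins on the vertices of a $\Delta$-expander, and label these vertices by the bonds. Let $x$ be the fraction of trigger spins that are up, and let $x_e$ be that fraction among the neighbors of $e$. The total number of spins satisfies $n\le N\le(4r+6)n$.

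With $\Lambda=1.7^\ell$ and $\kappa=1.2^\ell$, define

$$F=\sum_e x_e^\ell\big[\Lambda+\kappa+\kappa u_e(2^rK_e-1)\big]+\sum_eu_eb_e+\sum_vc_v(1-y_v).\tag{3}$$

For large $\ell$ each square bracket lies in $[\Lambda,2\Lambda]$. The energy is a constant multiple of $F(\text{all up})-F$.

The lock can be activated along a flat path, but each step fixes a key and so costs entropy. The cone, modeled on superconcentrators [12], prevents a few short pieces of chain from stabilizing one another. The trigger orders abruptly however slowly the system is cooled. This closes the valves for a while and empties the lock.

### C. Absence of energy barriers

We first check that (3) defines an XORSAT instance. Expand it in products of spins. The indicators $(1+s_i)/2$ and the functions $2^rK_e-1$ have nonnegative coefficients, and so do their products.

The only negative contribution is therefore $-c_v/2$, on the main spin of site $v$. For a cell, the bond to its assigned anchor adds $16d/8\ge c_v/2$ to this coefficient. For an anchor, the bonds to other anchors add $800d/8=c_v/2$. So all coefficients are nonnegative.

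The coefficients are bounded rationals with a common denominator independent of $m$, and each spin occurs in boundedly many terms of bounded size. Clearing the denominator gives a $k$-bounded instance.

Every trigger, valve and key spin has a one-spin clause. Every main spin has a two-spin clause with a valve. Hence all-up is the unique solution.

Now turn the down spins up in the following order.

1. Trigger and key spins. The function $F$ is always nondecreasing in these.
2. Valves. Once $K_e=1$, $F$ is nondecreasing in $u_e$.
3. Main spins of the chain, in increasing order. The bond to the preceding cell pays the cost.
4. Main spins of the cone, in increasing order. The tap and the parents pay the cost.
5. Anchors. The $D$ linked cells pay the cost.

No step lowers $F$. This proves part 1 of Theorem 1.

## III. The optimization algorithms

We treat the classical algorithms in continuous time, with generator $\mathcal L$, and measure $\beta$ in the units of $F$. For SA and QG, a flip that does not lower $F$ has rate 1, and every other flip has rate at most 1. (A flip of the first kind always touches a violated clause, so QG allows it.) For WalkSAT, each violated clause is selected at a rate equal to its coefficient in $F$.

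Away from the solution, the total rate is bounded below by a positive constant. It therefore suffices to prove, for some $c>0$, that the solution is visited before time $e^{cN}$ with probability at most $e^{-cN}$. Part 2 of Theorem 1 then follows from Markov's inequality, with a smaller $c$.

We will use the following drift principle. Let $Y$ be an observable that changes by $O(1/N)$ per flip, and fix $\eta>0$. By the exponential martingale inequality, $Y_t-\int_0^t\mathcal LY$ oscillates by more than $\eta$ in a given unit interval with probability $e^{-\Omega(N)}$. By a union bound, we may assume this never happens before time $e^{cN}$. Then:

- An inequality $\mathcal LY\le\alpha-\alpha'Y$, or its reverse, can be integrated as for an ordinary differential equation. The error is $O(\eta)$ if $\alpha'\ge1/2$, and $O(\eta)$ per unit time if $\alpha'=0$.
- For small $\eta$, $Y$ cannot cross a fixed interval against a drift that is bounded away from zero there.

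We write $o_\ell(1)$ for quantities that can be made arbitrarily small, uniformly in the configuration, by taking $\ell$ and then $\Delta$ large. "Most" means all but a fraction $o_\ell(1)$.

### A. Simulated Annealing and quasi-greedy search: falling into the trap

This subsection and the next treat SA, and QG($w$) with $w\le\theta$. Call the dynamics *cold* if every flip that lowers $F$ by at least 1 has rate at most $\theta$.

For a cell with $j$ down spins, put $\phi_v=2^{-j}$. For an anchor, put $\phi_v=y_v$. For a valve key with $j$ down spins, put $\psi_e=2^{-j}$. Let $\psi$ and $u$ be the averages of $\psi_e$ and $u_e$, and let $\Phi=\sum_v\phi_v/m\le4$.

Choose $r$ so that $(3/4)^r\le\theta$ and $2^{-j}(3j+1-r)\le\theta$ for all $j\ge1$. If a cell has $j\ge1$ down spins, at least $r-j$ of its key spins are up, and flipping one of them does not change $F$. Hence

$$\mathcal L\phi_v\le\phi_v\Big(j-\frac{r-j}2\Big)\le\theta(1-\phi_v)-\frac{\phi_v}2\qquad(j\ge1).\tag{4}$$

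The same bound holds for $\psi_e$. When $j=0$ the drift is nonpositive.

**Lemma 3.** *Let $\tau$ be the first time that $x\ge0.56$. Except with probability $e^{-\Omega(N)}$, if $\tau\le e^{cN}$ then the dynamics is cold from time $\tau$ on, the solution is not visited up to time $\tau+t_*$, and $\Phi\le\epsilon$ at time $\tau+t_*$.*

*Proof.* **The trigger.** Let $h_i\ge0$ be the gain in $F$ from having trigger spin $i$ up rather than down. By the mean value theorem, $h_i$ is the average over $e\sim i$ of $\ell\tilde x_e^{\ell-1}$ times the bracket in (3), where $|\tilde x_e-x_e|\le1/\Delta$. By (1), the mean of $|x_e-x|$ is at most $2/\sqrt\Delta$. So when $x\ge0.49$, most $i$ satisfy

$$\tfrac12\Lambda\ell x^{\ell-1}\le h_i\le3\Lambda\ell x^{\ell-1}.\tag{5}$$

Down trigger spins flip at rate 1, so $\mathcal Lx\ge1-2x$. Since $x$ starts near $1/2$, it stays above $0.49$.

For SA, put $\beta_0=1.1^\ell$ and $\beta_1=1.3^\ell$. We have

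$$1.1\cdot1.7\cdot0.52<1,\qquad 1.1\cdot1.7\cdot0.55>1,\qquad 1.3\cdot1.7\cdot0.49>1.$$

Thus (5) gives

$$\begin{aligned}\mathcal Lx&\le1-2x+o_\ell(1)&&\text{if }\beta\le\beta_0\text{ and }x\le0.52,\\ \mathcal Lx&\ge1-x-o_\ell(1)&&\text{if }\beta\ge\beta_0\text{ and }x\ge0.55,\text{ or if }\beta\ge\beta_1.\end{aligned}$$

The first line shows that $\beta$ exceeds $\beta_0$ before time $\tau$. Since $\beta$ is nondecreasing and $e^{-\beta_0}\le\theta$ for large $\ell$, the dynamics is cold from then on. The second line shows that $\beta<\beta_1$ before time $\tau-1$, and that $x\ge0.9$ from time $\tau+2$ on.

QG($w$) with $w\le\theta$ is always cold, and (5) gives $\mathcal Lx\ge1-x-\theta-o_\ell(1)$. So $\tau\le1$, and again $x\ge0.9$ from time $\tau+2$ on.

**The valve keys.** Times before $\tau-1$ occur only for SA. At such times most bonds have $x_e\le0.57$. For these bonds, breaking a complete key lowers $\beta F$ by at most

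$$2^r(1.3\cdot1.2\cdot0.57)^\ell=o_\ell(1).$$

Each spin of such a key then flips at rate at least $1/2$, so $\mathcal L\psi_e\le-r/4\le-1/2$. Together with (4), this gives $\mathcal L\psi\le\theta+o_\ell(1)-\psi/2$.

The initial value of $\psi$ concentrates at $(3/4)^r$, so $\psi\le3\theta$ until time $\max(\tau-1,0)$. Since $\mathcal L\psi\le\theta$ at all times, we get $\psi\le(t_*+5)\theta<1$ until time $\tau+t_*$. In particular the solution has not been visited.

**The valves.** After time $\tau+2$, most bonds have $x_e\ge0.89$. For these, $\kappa x_e^\ell\ge1.068^\ell\ge b_e+1$. If also $K_e=0$, then closing the valve raises $F$ by at least 1. The fraction of bonds with $K_e=1$ is at most $\psi$. Therefore, on $[\tau+2,\tau+t_*]$,

$$\mathcal Lu\le\theta+\psi+o_\ell(1)-u\le(t_*+7)\theta-u.$$

**The lock.** If all valves at a site are closed, turning its main spin down raises $F$ by $c_v$. With (4) and coldness, this gives $\mathcal L\phi_v\le\theta-\phi_v/2$. At most $2nu$ sites touch an open valve, and these satisfy $\mathcal L\phi_v\le1-\phi_v/2$. Hence

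$$\mathcal L\Phi\le4\theta+2(n/m)u-\Phi/2.$$

Integrating the last two inequalities gives $\Phi\le C_D(e^{-t_*/2}+t_*\theta)$ at time $\tau+t_*$, where $C_D$ depends only on $d$ and $D$. Take $t_*$ large and then $\theta$ small. ∎

### B. Times to leave the trap

The valves may later reopen. We show that the lock stays nearly empty whatever they do.

#### 1. A comparison process

Given a set $\xi$ of sites, we use the following terms.

- A site is *crowded* if at least $\gamma D$ of the sites linked to it are in $\xi$.
- A chain cell is *braced* if at least two of its neighbors are in $\xi$. Its neighbors are the adjacent chain cells and the cone cell, if any, whose tap it is. The fictitious cell 0 always counts as present.
- A cone cell is *braced* if its tap is in $\xi$ and either it lies in the first layer or at least $d$ of its parents and children are in $\xi$.
- A site is *held* if it is crowded, or braced, or a cell whose assigned anchor is in $\xi$.

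In the *comparison process*, an absent site is born at rate $\mathsf b_v(\xi)$, equal to 1 for crowded anchors and $\theta$ otherwise. A present site dies at rate $\mathsf d_v(\xi)$, equal to 0 if it is held and $1/2$ otherwise.

Neither rate depends on the state of $v$ itself. Birth rates increase with $\xi$ and death rates decrease, so the usual coupling preserves inclusion.

Under cold dynamics, with $z$ the set of active sites, we claim that

$$\mathcal L\phi_v\le(1-\phi_v)\,\mathsf b_v(z)-\phi_v\,\mathsf d_v(z).\tag{6}$$

For inactive cells this follows from (4). For held active cells and crowded anchors it is immediate. In the remaining cases $v$ is not crowded, so its link bonds total less than 1.

- For an active cell that is not held, the bonds total at most $c_v$. Indeed, a chain cell has at most $3d$, and a first-layer cell has at most $2d+1$. Any other cone cell has at most $3d+1$ if its tap is inactive, and at most $3d+(d-1)+1$ otherwise. So the main spin flips at rate 1, and $\mathcal L\phi_v\le-1/2$.
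- For an anchor, the bonds total at most $96d+1<c_v-1$. It turns down at rate 1 and up at rate at most $\theta$.

This proves (6).

#### 2. Stability of the comparison process

A *run* of a set $S$ is a maximal interval of chain cells in $S$. Let $\sigma(S)$ be the number of runs plus the number of sites of $S$ outside the chain. A site is *tight* if at least $\gamma D/2$ of its linked sites are in $S$. A site of $S$ is *free* if it is neither tight nor held by $S$. Appendix A proves the following.

**Lemma 4.** *If $|S|\le\delta m$, there are at most $\zeta\sigma(S)$ tight sites and at least $\sigma(S)/100$ free sites.*

**Lemma 5.** *Started from at most $2\epsilon m$ sites, the comparison process exceeds $\delta m$ sites by time $T$ with probability at most $4mTe^{-\delta m/2}$.*

*Proof.* Kill the process when it exceeds $\delta m$ sites. Write $S\sqsubset\xi$ if $S\subseteq\xi$ and every run of $S$ is a run of $\xi$. Let $P_t(S)$ be the probability that the process is alive and $S\sqsubset\xi_t$. Define

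$$W(S)=p^{|S|}\prod_{\text{runs }I\text{ of }S}|I|^{-2}.$$

Weights of this kind go back to the renewal measure of Holley and Liggett [13]. We claim that

$$P_t(S)\le e^{\delta m/2}\,W(S)\qquad\text{for all }S,t.\tag{7}$$

This holds at $t=0$, because $W(S)\ge(p/4)^{|S|}$. It is trivial for $S=\emptyset$ and for $|S|>\delta m$.

For any other $S$, let $\sigma=\sigma(S)$ and let $\nu$ be the number of free sites. We will bound the forward equation by

$$\dot P_t(S)\le-\frac\nu2P_t(S)+\sum_{S'}q(S,S')P_t(S'),\qquad q\ge0.\tag{8}$$

There are four kinds of terms. For each, we bound its contribution to $\sum_{S'}q(S,S')W(S')/W(S)$.

*Births at rate $\theta$.* If the birth of $v\in S$ makes $S\sqsubset\xi$ true, then $S\setminus\{v\}\sqsubset\xi$ just before. Deleting a cell splits a run of length $l$ into lengths $i,j\ge0$ with $i+j=l-1$. Writing $\bar i=\max(i,1)$, we have $\max(\bar i,\bar j)\ge l/3$, so

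$$\sum_{i+j=l-1}\frac{l^2}{\bar i^{\,2}\,\bar j^{\,2}}\le18\sum_{i\ge0}\bar i^{\,-2}<48.$$

The contribution is at most $48\theta\sigma/p$.

*Births of crowded anchors.* Tight anchors contribute at most $\zeta\sigma/p$. Any other anchor is crowded only if $\xi\setminus S$ contains more than $\gamma D/2$ of its linked sites. There are at most $4^D$ such sets of sites, and none meets the chain. These anchors contribute at most $\omega\sigma/p$.

*Deaths next to a run.* The only other way to make $S\sqsubset\xi$ true is the death of a chain cell $v\notin S$ adjacent to a run of $S$. That cell was not braced, so it had no second chain neighbor present. Hence $S\cup\{v\}\sqsubset\xi$ just before, and $v$ lengthens one run without merging two. Each run has two ends and the rate is $1/2$, so the contribution is at most $p\sigma$.

*Blocked deaths.* The first term in (8) assumes that every free site dies at rate $1/2$. We must add back the cases in which it is held by $\xi$. The chain neighbors of a chain cell of $S$ have the same state in $S$ and in $\xi$. So a free site can be held by $\xi$ only if one of the following is present outside $S$:

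- one of at most $3d+1$ specified sites off the chain, each giving a factor $p$;
- more than $\gamma D/2$ linked sites, giving a total factor at most $\omega$;
- a further run $I$ containing its tap, giving a total factor at most $\sum_{l\ge1}l\,p^l/l^2\le2p$.

The contribution is at most $\frac\nu2[(3d+3)p+\omega]\le\nu/4$.

By (2) and Lemma 4, the first three contributions total at most $\sigma/400\le\nu/4$. Thus $W$ is a supersolution of (8). Since $q\ge0$, the comparison principle for linear differential inequalities gives (7).

By (7), the probability of being alive with exactly $\delta m$ sites is at most

$$e^{\delta m/2}\binom{4m}{\delta m}p^{\delta m}\le e^{\delta m/2}(4ep/\delta)^{\delta m}\le e^{-\delta m/2}.$$

Killing occurs only from such states, at rate at most $4m$. ∎

#### 3. Return to the spin dynamics

Let $G_t(\xi)$ be the probability that the comparison process started at $\xi$ exceeds $\delta m$ sites within time $t$. It is increasing in $\xi$ and satisfies $\partial_tG_t\ge\mathcal L'G_t$, where $\mathcal L'$ is the comparison generator.

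Given the spins, let $\xi$ contain each site $v$ independently with probability $\phi_v$, and put $\tilde G_t=\mathbb E\,G_t(\xi)$. This function is multilinear in the $\phi_v$, and a flip changes at most one of them. Hence

$$\mathcal L\tilde G_t=\sum_v\mathbb E\big[G_t(\xi\cup\{v\})-G_t(\xi\setminus\{v\})\big]\,\mathcal L\phi_v\le\mathbb E\,\mathcal L'G_t(\xi).$$

The inequality uses (6), the inclusion $\xi\supseteq z$, and the monotonicity of the rates. So $\tilde G_{T-t}$, evaluated along a cold trajectory, is a nonnegative supermartingale. It equals 1 at the solution.

Start this supermartingale at the stopping time $\tau+t_*$ of Lemma 3. There $\sum_v\phi_v\le\epsilon m$, so Chernoff's bound gives $\Pr(|\xi|>2\epsilon m)\le e^{-\epsilon m/3}$. By Lemma 5 and optional stopping, the solution is visited within a further time $T$ with probability at most

$$e^{-\epsilon m/3}+4mTe^{-\delta m/2}.$$

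The solution cannot be visited before $\tau$. This proves part 2 of Theorem 1 for SA and for QG($w$) with $w\le\theta$.

### C. WalkSAT and noisier searches

The remaining classical algorithms fail already on the trigger.

For QG($w$) with $w>\theta$, suppose that $\theta/8\le1-x\le\theta/4$. By (1), most vertices $e$ have a down neighbor. So most up trigger spins share a neighborhood with a down spin. Since $\ell\ge2$, such a pair forms a violated two-spin clause, and the up spin flips at rate at least $\theta$. Thus

$$\mathcal Lx\le\theta/4-\theta\big(x-o_\ell(1)\big)\le-\theta/2,$$

and $x$ cannot cross this interval upward.

For WalkSAT, the coefficients of $x_e^\ell$ form a probability distribution on subsets of the neighborhood of $e$, invariant under permutations. The violated subsets have mass $(1-x_e^\ell)/2$. So the term $\Lambda x_e^\ell$ causes flips at total rate $\Lambda(1-x_e^\ell)/2$. By the symmetry, it flips down spins at rate at most $\Lambda(1-x_e)$.

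The other terms that involve trigger spins have total coefficient $2^r\kappa=o_\ell(1)\Lambda$ per bond. For $0.9\le x\le0.91$, therefore,

$$\mathcal Lx\le\Lambda\big[2(1-x)-\tfrac12+o_\ell(1)\big]\le-\Lambda/4.$$

This completes part 2 of Theorem 1.

### D. Quantum annealing

For QA the obstacle is also the trigger, whose energy is monotone in each spin but almost flat on most configurations. The mechanism is the first-order transition familiar from mean-field models [14]. We bound the real-time evolution directly, using a commutator estimate as in Ref. [15] and a bottleneck argument in the spirit of Ref. [16].

Let $X=\sum_i\sigma_i^x$, let $Z$ be the sum of $\sigma^z_i$ over the trigger, and let $f=F/\Lambda$.

**Lemma 6.** *Let $U,V$ be real combinations of $X,Z,f$ with bounded coefficients, and let $\bar V$ be the largest eigenvalue of $V$. There are constants $\lambda_0,C>0$ such that, for $0<\lambda\le\lambda_0$ and $\alpha\ge0$,*

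$$\|e^{\lambda(U+\alpha V)}e^{-\lambda U}\|=\|e^{-\lambda U}e^{\lambda(U+\alpha V)}\|\le e^{\alpha(\lambda\bar V+C\lambda^2N)}.$$

*Proof.* The two operators are adjoints. A $j$-fold nested commutator of local terms acts on $O(j)$ spins, and so fails to commute with only $O(j)$ terms of $U$. Thus $\|\mathrm{ad}_U^jV\|\le j!\,C_1^jN$ for $j\ge1$. It follows that $\|e^{-\mu U}Ve^{\mu U}-V\|\le C\mu N$ for small $\mu\ge0$.

The operator $M(\mu)=e^{-\mu U}e^{\mu(U+\alpha V)}$ satisfies $M'=\alpha e^{-\mu U}Ve^{\mu U}M$. For any nonzero vector $\chi$, the logarithmic derivative of $\|M\chi\|$ is then at most $\alpha(\bar V+C\mu N)$. Integrate over $\mu$. ∎

Conjugate the evolution by $\prod_i\sigma_i^z$ and drop a multiple of the identity. The state $\Psi$ now starts with $X=N$. The Hamiltonian is a negative multiple of $X+gf$, where $g\in[0,\infty]$ is nondecreasing and $g=\infty$ stands for $f$ alone. The coefficient of $X$ has modulus at most 1. By approximation, we may take the schedule to be a step function.

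Put $g_1=8(4r+6)\ge8N/n$. Let $P$ project on configurations with at most $\lceil3n/4\rceil$ up trigger spins, and let $\Pi$ project on those with exactly that many. We have $f\ge0$ everywhere and $f\ge n$ at the solution. By (1) and (3), $f=o_\ell(1)n$ on the range of $P$, so we may assume $f\le n/(40g_1)$ there.

**First stage: $g\le g_1$.** The norm $\|e^{-\lambda(X+gf)}\Psi\|$ is conserved while $g$ is constant. At each increase of $g$, starting from $g=0$, apply Lemma 6 with $V=-f\le0$. This gives

$$\|e^{-\lambda(X+gf)}\Psi\|\le e^{-\lambda N+O(\lambda^2N)}.$$

Next apply Lemma 6 with $U=gf-Z/2$ and $V=X+Z/2$. Here $\bar V=N+(\sqrt5/2-1)n$, while $U\le n/40-n/4$ on the range of $\Pi$. Therefore

$$\|\Pi e^{\lambda(X+gf)}\|\le e^{\lambda N-\lambda n/10+O(\lambda^2N)}.$$

For a small constant $\lambda$, these two bounds give $\|\Pi\Psi\|\le e^{-\Omega(N)}$ throughout the stage. A single flip can leave the range of $P$ only from the range of $\Pi$, so

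$$\frac{d}{dt}\|(1-P)\Psi\|^2\le2N\|\Pi\Psi\|.$$

The initial value of $\|(1-P)\Psi\|^2$ is exponentially small by Chernoff's bound. At the end of the stage, therefore,

$$\|(1-P)\Psi\|^2\le(1+T)e^{-\Omega(N)}.\tag{9}$$

If the schedule ends here we are done, since the solution lies outside the range of $P$.

**Second stage: $g>g_1$.** We follow the component $P\Psi$. By Lemma 6,

$$\|e^{\lambda(f+X/g_1)}P\Psi\|\le e^{\lambda(n/8+n/40)+O(\lambda^2N)}.$$

The Hamiltonian is now proportional to $f+X/g$. Apply Lemma 6 with $V=-X$ at each decrease of $1/g$, including a final decrease to zero. These decreases total $1/g_1$. So the evolved component $\Psi'$ satisfies

$$\|e^{\lambda f}\Psi'\|\le e^{\lambda(n/4+n/40)+O(\lambda^2N)}.$$

Its amplitude on the solution is thus at most $e^{-\lambda n/2+O(\lambda^2N)}=e^{-\Omega(N)}$. Together with (9), this proves part 3 of Theorem 1. ∎

## IV. Conclusions

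Entropy alone can make sparse XORSAT exponentially hard for monotone annealing, classical or quantum, and for quasi-greedy search. In the instances of Theorem 1, every configuration has a shortest path to the solution that never goes uphill. The quantum evolution is stopped by the trigger, whereas a cold classical search passes the trigger and is stopped by the lock.

Theorem 2 limits this phenomenon. For 3-regular 3-XORSAT, $R$ is at most the binary logarithm of the number of solutions. A family of such instances with $e^{o(N)}$ solutions can therefore be exponentially hard at every temperature only if it has extensive energy barriers. This is compatible with the finding of Ref. [1] that successful runs avoid those barriers, but the barriers must be present.

We leave open whether Theorem 1 holds with clauses of size three, and whether a barrier-free instance can also defeat reheating and Parallel Tempering.

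## Appendix A: Counting free sites

We prove Lemma 4. Write $\sigma=\sigma(S)$.

**Tight sites.** Let $X$ be the set of last-layer vertices $v$ with $v\in S$ or $\hat v\in S$. Then $|X|\le\sigma$, and $X$ has density at most $2\delta\le\gamma/8$. If $v$ or $\hat v$ is tight, at least a fraction $\gamma/4$ of the neighbors of $v$ in the $D$-expander lie in $X$. By (1), there are at most $512|X|/(\gamma^2D)\le\zeta\sigma$ tight sites.

**Unbraced cells.** Let $C$ be the set of cone cells in $S$, let $\rho$ be the number of runs, and let $\nu_0$ be the number of unbraced cells in $S$.

A run with no unbraced cell has two distinct ends, both of which are taps of cells in $C$. To see this, note first that a run containing cell 1 is too short to reach a tap, so its upper end is unbraced. For any other run, a single cell is unbraced, and an end is braced only with the help of its cone cell. It follows that

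$$\rho\le\nu_0+|C|/2.\tag{A1}$$

We claim that $\nu_0\ge|C|/6$. Suppose not. Let $C^+$ consist of the $\lceil|C|/3\rceil$ largest labels in $C$, let $v_*=\min C^+$, and let $C^-=\{v\in C:v\le v_*\}$. Then $|C\setminus C^-|\le|C|/3$.

The taps of $C^-$ are at least $m/(2v_*)$ apart. We sort the cells of $C^-$ by where their taps lie.

- The tap is not in $S$. Then the cone cell is unbraced.
- The tap is in a run containing $t\ge2$ taps of $C^-$. Such a run has length at least $tm/(4v_*)$, so these cells number at most $4\delta v_*$ in total.
- The tap is the only tap of $C^-$ in its run. Then the run contains an unbraced chain cell, or one of its ends is the tap of a cell in $C\setminus C^-$.

Hence $2|C|/3\le\nu_0+4\delta v_*+|C|/3$, which gives $v_*>|C|/(24\delta)$. By the choice of $\delta$, no cell of $C^+$ lies in the first layer. Moreover, if $C^+$ meets $L_j$, then both $L_j$ and $L_{j-1}$ have at least $6|C|$ cells.

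A braced cell $v\in C^+\cap L_j$ has at least $d/3$ parents or at least $2d/3$ children in $C$. In the first case, a third of the neighbors of $\lfloor v/2\rfloor$ lie in $C\cap L_{j-1}$. In the second, a third of the neighbors of $v$ lie in $\{\lfloor v'/2\rfloor:v'\in C\cap L_{j+1}\}$.

Both sets have density at most $1/6$ in their layers. Apply (1) with $\alpha=1/3$ and sum over $j$. At most $(2+1)\cdot144|C|/d\le|C|/6$ cells of $C^+$ are braced. So at least $|C|/6$ are unbraced, a contradiction. This proves the claim.

**Free sites.** The claim and (A1) give $\rho+|C|\le10\nu_0$. Let $\nu_1$ be the number of anchors in $S$. These anchors are assigned at most $6\nu_1$ cells, and a site that is not tight is not crowded. So the number of free sites is at least $\max(\nu_1,\nu_0-6\nu_1)-\zeta\sigma$. Finally,

$$\sigma\le10(\nu_0-6\nu_1)+61\nu_1\le71\max(\nu_1,\nu_0-6\nu_1),$$

and $1/71-\zeta\ge1/100$. ∎

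## Appendix B: A good temperature for instances with few redundant clauses

We prove Theorem 2 using canonical paths [7, 17].

Let $M\le kN$ be the number of distinct clauses. The possible sets of violated clauses form a subspace $\mathcal V\subseteq\mathbb F_2^M$ of codimension $R$. The energy $E$ is a weighted Hamming norm on $\mathcal V$, with weights between 1 and $k$. Metropolis dynamics projects to a reversible chain on $\mathcal V$ with law $\pi=e^{-\beta E}/\mathcal Z$.

At the chosen temperature, $\mathcal Z\le(1+e^{-\beta})^M\le e^{kb}$. Put $Q=\mathcal Ze^{\beta kb}$. At most $Q$ states have energy at most $kb$.

The support of any nonzero $s\in\mathcal V$ contains a nonzero element of $\mathcal V$ with at most $R+1$ entries. Indeed, either $s$ itself qualifies, or any $R+1$ of its coordinates span a space that meets $\mathcal V$ nontrivially. So $s=s^{(1)}+\dots+s^{(q)}$, a sum of at most $M$ such elements with disjoint supports.

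Each $s^{(j)}$ has a self-avoiding path to 0 with energy at most $k(R+1)+B\le kb$. Translate this path by $s^{(j+1)}+\dots+s^{(q)}$. By linearity it is still a sequence of spin flips. Concatenate these paths and erase loops. This gives a path from $s$ to 0 of length at most $MQ$.

Suppose this path visits $z$ during its $j$th part. Then $s=t+z+y$, where $t=s^{(1)}+\dots+s^{(j)}$ and $E(y)\le kb$. Also $E(s)\ge E(t)+E(z)-kb$. Summing over $t$ and $y$, the states $s$ whose paths visit $z$ have total mass at most $\mathcal ZQe^{\beta kb}\pi(z)=Q^2\pi(z)$.

Every flip has transition probability at least $e^{-\beta k}/N$. For a function $\chi$ with $\chi(0)=0$, Cauchy–Schwarz along the paths gives

$$\sum_s\pi(s)\chi(s)^2\le2MNQ^3e^{\beta k}\,\mathcal E(\chi,\chi),$$

where $\mathcal E$ is the Dirichlet form. The lowest eigenvalue $\lambda$ of this form on such functions therefore satisfies $1/\lambda\le2MNQ^3e^{\beta k}$.

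Run the steps at the times of a unit-rate Poisson process, which leaves mean hitting times unchanged. Started from $s$, the chain avoids 0 for time $t$ with probability at most $\pi(s)^{-1/2}e^{-\lambda t}$. The mean hitting time is thus at most $(1+\beta kN+kb)/\lambda$. Since $N\le e^{\beta b}$ and $\beta\ge\log2$, this is at most $e^{C\beta b}=(2+N/b)^{Cb}$. ∎
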